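# Exact Thresholds for Tensor Amplification of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor amplification applies a linear combination of colored Brauer diagrams to a noisy tensor before a rank 1 approximation is computed. We determine how weak a signal it can recover at a given cost. The signal is an $n\times n\times n$ tensor of rank 1 and norm $\beta$, the noise is Gaussian with variance $n^{-3/2}$ per entry, and the cost is the width, the exponent of the time needed to contract the diagrams pairwise. For every width $w\ge4$ there is a sharp threshold $\beta_w$. Above it, an explicit map followed by the Quick Rank 1 method has fit and success probability arbitrarily close to 1. At or below it, the fit tends to 0 for every nonzero map of width at most $w$ and bounded degree, even if its coefficients depend on $n$. The threshold is given by the growth rate of the number of diagrams of width at most $w$. It equals $0.538\ldots$ for the maps generated by cubic diagrams, and it has order $w^{-1/4}$ in general. The main tool is an approximate Wick ordering that does not increase width.

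## 1. Introduction

Methods for finding low rank structure in a noisy tensor depend on a good starting point. Tokcan, Gryak, Najarian and Derksen [1] proposed to improve the starting point by first applying a polynomial map built from colored Brauer diagrams. They called this *tensor amplification* and tested two cubic maps, $\Phi_\#$ and $\Phi_{\sigma,4}$, on a rank 1 signal in random noise. In another part of the same paper they computed the cost of evaluating individual diagrams.

We ask how these two topics are related. *If we may use any diagrams that can be contracted in time $O(n^w)$, how weak a signal can amplification bring out?* We answer this for 3-way tensors and maps of bounded degree.

Section 2 defines the width of a diagram. Section 3 shows that the diagrams of bounded width span a space with an asymptotically orthogonal basis. In Section 4 we find the best amplification map of a given width and degree. The main results are Theorems 5.1 and 5.2, which give the exact threshold for recovery. Section 6 evaluates this threshold.

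### 1.1. Notation and preliminaries

As in [1], calligraphic letters denote tensors, $\mathcal S\cdot\mathcal T$ is the inner product, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\sigma$ is the spectral norm. We write $\mathcal T_{(1)}$ for the $n\times n^2$ flattening. We observe
$$\mathcal T=\beta\,\mathcal X+\mathcal E,\qquad \mathcal X=a\otimes b\otimes c, \tag{1.1}$$
where $a,b,c\in\mathbb R^n$ are unit vectors and the entries of $\mathcal E$ are independent $N(0,n^{-3/2})$. The number $\beta>0$ is fixed and $n\to\infty$. Implied constants may depend on $\beta$ and on the diagrams involved.

The *Quick Rank 1* method of [1] takes a top singular pair $(a',d')$ of the flattening, reshapes $d'$ into an $n\times n$ matrix, and takes a top singular pair $(b',c')$ of that matrix. Its *fit* is $|(a\cdot a')(b\cdot b')(c\cdot c')|$. Without amplification, $a'$ has a nonvanishing correlation with $a$ exactly when $\beta>1$ [3].

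### 1.2. The threshold of amplification

Fix $w\ge4$. Let $m_j$ be the number of connected colored Brauer diagrams of width at most $w$ with $2j$ vertices, one of which is marked. Put $m_0=1$ and
$$g_w(z)=\sum_{j\ge0}m_jz^j,\qquad \beta_w=(\text{radius of convergence of }g_w)^{1/4}. \tag{1.2}$$
We prove the following statements for the model (1.1).

- If $\beta>\beta_w$ and $\varepsilon>0$, then Quick Rank 1, applied after an explicit map of width at most $w$, has fit at least $1-\varepsilon$ with probability at least $1-\varepsilon$ for large $n$ (Theorem 5.1).
- If $\beta\le\beta_w$, then the fit tends to 0 for every sequence of nonzero maps of width at most $w$ and bounded degree (Theorem 5.2).
- We have $\beta_4=(4/27)^{1/4}=0.620\ldots$ and $\beta_5=0.538\ldots$ (Theorem 6.3). The maps of width at most 5 are exactly those generated by the five cubic diagrams in $\Phi_{\sigma,4}$ (Corollary 6.4).
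- We have $\beta_w=\Theta(w^{-1/4})$ (Theorem 6.5). So the least width that recovers a weak signal in this way has order $\beta^{-4}$.

The difficulty in the negative statement is cancellation. The coefficients may depend on $n$, so a map can cancel the leading terms of its diagrams and expose lower order terms. These might behave like diagrams of much larger width. Lemma 3.4 and Theorem 3.5 show that this does not happen.

### 1.3. Earlier work

The model (1.1) and the flattening method are due to Montanari and Richard [2]. Closely related symmetric models can be solved in polynomial time for every constant $\beta>0$, with an exponent that grows as $\beta$ decreases. Li [5] proved this by counting chains of small hypergraphs, and Kothari and Xu [6] by using the Kikuchi matrices of [4]. These results do not determine the weakest signal that a given exponent can reach.

The lower bounds of [7, 8] restrict the degree of a polynomial. The closest work to ours is by Kunisky, Moore and Wein [8]. They construct a nearly orthogonal basis indexed by tensor networks and explain the low degree threshold by counting networks, and we use the same counting principle. However, when $\beta$ is constant, the count over all networks diverges as the degree grows. A threshold appears only when the cost of the networks is restricted. We know of no earlier lower bound of this kind that holds for every fixed degree.

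Hastings [9] studied the limitations of a single network, and the tetrahedron was used as an estimator in [10]. Optimality among maps of bounded degree is modeled on the work of Montanari and Wein [11] for matrices. Our subtraction scheme is in the spirit of renormalization [12].

## 2. The width of a colored Brauer diagram

### 2.1. Partial diagrams

We attach the loose edges of a partial colored Brauer diagram to one extra point. Thus a *diagram* $\mathbf D$ consists of a *root* and $|\mathbf D|$ *vertices*, and every vertex has exactly one red, one green and one blue edge. The edge ends at the root are the *legs*. We use three types.

- A *closed diagram* has no legs.
- A *tensor diagram* has one leg of each color.
- A *matrix diagram* has a left and a right leg of the same color, which is red unless we say otherwise. The matrix diagram $\mathbf I$ has no vertices and a single edge.

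Placing $\mathcal T$ at every vertex and summing over the edges between vertices gives a number, tensor or matrix $\mathbf D(\mathcal T)$. A component that does not contain the root is a *closed component*. A tensor or matrix diagram without closed components is *connected*. Isomorphisms preserve colors and legs, so a connected diagram has no nontrivial automorphism.

An *amplification map* is a linear combination of tensor diagrams. Its *degree* is the largest number of vertices that occurs. The coefficients may depend on $n$.

**Example 2.1.** There are four connected tensor diagrams with three vertices. Two of them are
$$\mathbf A_R(\mathcal T)_{ijk}=\sum t_{ij'k'}\,t_{i'j'k'}\,t_{i'jk},\qquad \boldsymbol\Delta(\mathcal T)_{ijk}=\sum t_{ij'k'}\,t_{i'jk'}\,t_{i'j'k},$$
and $\mathbf A_G,\mathbf A_B$ arise from $\mathbf A_R$ by permuting colors. The fifth cubic diagram is $\|\mathcal T\|^2\mathcal T$. With $\mathbf A=\mathbf A_R+\mathbf A_G+\mathbf A_B$, the maps of [1] are
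$$\Phi_\#=\tfrac45(\mathbf A+2\boldsymbol\Delta),\qquad \Phi_{\sigma,4}=\tfrac49(\|\mathcal T\|^2\mathcal T+2\mathbf A+2\boldsymbol\Delta).$$

Let $\delta(S)$ be the number of edges with exactly one end in $S$. If $S$ is a set of vertices, then the number of such edges of each color has the parity of $|S|$. Hence $\delta(S)\equiv|S| \pmod 2$, and $\delta(S)\ge2$ unless $S$ is a union of closed components. If $\delta(S)=2$, the two edges have the same color.

Matrix diagrams are multiplied by joining legs and transposed by exchanging legs. A *block* is a connected matrix diagram other than $\mathbf I$ that is not a product of two such diagrams. The edges that separate the left leg from the right leg occur in a definite order. So every connected matrix diagram is a product of blocks in exactly one way.

### 2.2. Width

The following is the usual complexity of contracting a tensor network [13].

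**Definition 2.2.** A *contraction tree* of $\mathbf D$ is a tree whose leaves are the vertices and the root, and whose inner nodes have degree 3. An inner node divides the leaves into parts $S_1,S_2,S_3$. Its *cost* is $\frac12(\delta(S_1)+\delta(S_2)+\delta(S_3))$, the number of edges between different parts. The *width* of $\mathbf D$ is the minimum, over all contraction trees, of the largest cost. A linear combination has width at most $w$ if all its diagrams do.

Hang the tree from the root. Each inner node then merges two tensors, and its cost is the number of indices involved. So a diagram of width at most $w$ can be evaluated with $O(n^w)$ operations. From now on $w\ge4$.

The following operations preserve the property of having width at most $w$:

- multiplying two matrix diagrams (cost 3);
- multiplying a tensor diagram by a matrix diagram (cost 4);
- joining two tensor diagrams along two colors (cost 4);
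- substituting tensor diagrams for vertices.

In particular, compositions of maps of width at most $w$ have width at most $w$. The five cubic diagrams have width at most 5.

**Lemma 2.3.** Suppose that the set $V'$ of vertices and root of $\mathbf D'$ is contained in the corresponding set $V$ of $\mathbf D$. If $\delta_{\mathbf D'}(S\cap V')\le\delta_{\mathbf D}(S)$ for all $S\subseteq V$, then the width of $\mathbf D'$ is at most that of $\mathbf D$.

*Proof.* Prune the leaves outside $V'$ from a contraction tree of $\mathbf D$. The cost of a surviving inner node does not increase. ∎

The hypothesis holds if the edges of $\mathbf D'$ can be routed along edge-disjoint paths in $\mathbf D$. We then say that $\mathbf D'$ is *routed* in $\mathbf D$. For example, each factor of a product of connected matrix diagrams is routed in the product.

For a tensor diagram $\mathbf D$, let $\mathbf D^+$ be the matrix diagram $\mathbf D_{(1)}\mathcal T_{(1)}^T$. Deleting the vertex at the right leg inverts this operation. So it is a bijection from connected tensor diagrams to connected matrix diagrams other than $\mathbf I$. The diagram $\mathbf D$ is routed in $\mathbf D^+$, with the new vertex as its root. Therefore one of them has width at most $w$ exactly when the other does.

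A tensor diagram is a colored Brauer diagram with a marked vertex. So for $j\ge1$ the number $m_j$ counts both the connected tensor diagrams of width at most $w$ with $2j-1$ vertices and the connected matrix diagrams of width at most $w$ with $2j$ vertices. Unique factorization gives $m_{i+j}\ge m_im_j$. By Fekete's lemma,
$$\beta_w^{-4}=\lim_j m_j^{1/j}=\sup_j m_j^{1/j}. \tag{2.1}$$

## 3. Wick ordering

### 3.1. Wick ordered diagrams

Let $\pi$ be a partial matching of the vertices of $\mathbf D$. Matched vertices need not be adjacent. For every pair in $\pi$ and every color, join the two edge ends of that color by a *link*. The edges and links form closed *loops* and open *strands*. Let $\mathbf D/\pi$ be the diagram on the unmatched vertices whose edges are the strands. Define the *excess*
$$\operatorname{ex}(\pi)=(\text{number of loops})-\tfrac32|\pi|.$$
Replacing each matched pair by the covariance of $\mathcal E$ turns $\mathbf D$ into $n^{\operatorname{ex}(\pi)}\mathbf D/\pi$.

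Suppose that $L_\ell$ loops have exactly $\ell$ links and that $p$ links lie on strands. There are $3|\pi|$ links, so
$$2\operatorname{ex}(\pi)=L_1-\sum_{\ell\ge3}(\ell-2)L_\ell-p. \tag{3.1}$$
A loop with one link is an edge that joins a matched pair.

The *Wick ordering* $\widehat{\mathbf D}$ and the inverse expansion are
$$\widehat{\mathbf D}=\sum_\pi(-1)^{|\pi|}n^{\operatorname{ex}(\pi)}\,\mathbf D/\pi,\qquad \mathbf D=\sum_\pi n^{\operatorname{ex}(\pi)}\,\widehat{\mathbf D/\pi}. \tag{3.2}$$
Thus $\widehat{\mathbf D}$ replaces each monomial by its Wick product. We use the following standard facts [14, Chapter 3].

- A Wick product of positive degree in $\mathcal E$ has mean 0.
- A product of two Wick ordered diagrams is given by the second sum in (3.2), restricted to matchings whose pairs have one vertex in each factor.
- A Wick polynomial in $\mathcal E$ of degree $d$ with coefficient tensor $f$ has second moment at most $d!\,n^{-3d/2}\|f\|^2$.
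- Wick products have the generating function $\exp(\mathcal Y\cdot\mathcal T-\frac12n^{-3/2}\|\mathcal Y\|^2)$. In particular, they expand multilinearly when a constant is added to the argument.

Let $\langle\mathbf D\rangle$ be the number obtained from $\mathbf D(\mathcal T)$ by contracting each red, green or blue leg with $a$, $b$ or $c$, respectively.

**Lemma 3.1.** Let $\mathbf D,\mathbf D'$ be diagrams of the same type, with $k$ legs.

1. $\mathbb E[\widehat{\mathbf D}(\mathcal E)\cdot\widehat{\mathbf D'}(\mathcal E)]=n^{k/2}(\iota+o(1))$, where $\iota$ is the number of isomorphisms from $\mathbf D$ to $\mathbf D'$.
2. $\widehat{\mathbf D}(\mathcal T)=\sum_S\beta^{|S|}\,\widehat{\mathbf D-S}(\mathcal E)+\mathcal R$, where $S$ runs over the unions of closed components and $\mathbb E\|\mathcal R\|^2=O(n^{k/2-1})$.
3. $\langle\widehat{\mathbf D}\rangle$ has mean $\beta^{|\mathbf D|}$ and bounded variance. The variance tends to 0 if $\mathbf D$ is connected.

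*Proof.* (1) Join corresponding legs. The expectation is the sum of $n^{\operatorname{ex}(\pi)}$ over the bijections $\pi$ between the two vertex sets. Only the joined legs can be loops with one link, so $\operatorname{ex}(\pi)\le k/2$ by (3.1). Equality requires that they all are, and that all other loops have two links. This says that $\pi$ is an isomorphism.

Two special cases remain. If both diagrams contain $\mathbf I$, then the legs give a factor $n$ and the case $k=0$ applies. If only one does, then $L_1=0$ and the sum is $O(1)$.

(2) Expand by placing $\beta\mathcal X$ on a set $S$ of vertices and $\mathcal E$ on the complementary set $U$. The coefficient tensor of this term has squared norm $\beta^{2|S|}n^f$, where $f=(3|U|+k-\delta(S))/2$ counts the edges with no end in $S$. So the term has second moment $O(n^{(k-\delta(S))/2})$. The terms with $\delta(S)=0$ are the ones displayed, and the others have $\delta(S)\ge2$.

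(3) After contracting the legs, only the edges inside $U$ contribute a factor $n$. So the term has second moment $O(n^{-\delta(U)/2})$. It equals $\beta^{|\mathbf D|}$ if $U$ is empty and has mean 0 otherwise. ∎

### 3.2. Wick ordering at bounded width

A link can join distant parts of a diagram, so we have no control over the width of a general term $\mathbf D/\pi$ in (3.2). We will subtract only some of these terms.

**Example 3.2.** The three pairs of vertices in $\mathbf A_R$ have excesses $\frac12,-\frac12,-\frac32$. So $\widehat{\mathbf A_R}=\mathbf A_R-(n^{1/2}+n^{-1/2}+n^{-3/2})\mathcal T$, and only the first correction matters for large $n$.

Call $\pi$ *tight* if $\operatorname{ex}(\pi')\le\operatorname{ex}(\pi)$ for every $\pi'\subseteq\pi$.

**Lemma 3.3.** Every partial matching $\rho$ has a tight subset $\rho^*$ that contains all of its tight subsets. If $\rho\ne\emptyset$ and $\rho^*=\emptyset$, then $\operatorname{ex}(\rho)\le-\frac12$.

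*Proof.* The loops of a subset $\pi\subseteq\rho$ are the loops of $\rho$ whose links all belong to $\pi$. Therefore
$$\operatorname{ex}(\pi\cup\pi')+\operatorname{ex}(\pi\cap\pi')\ge\operatorname{ex}(\pi)+\operatorname{ex}(\pi').$$
If $\pi$ is tight, this gives $\operatorname{ex}(\pi')\le\operatorname{ex}(\pi'\cup\pi)$ for every $\pi'\subseteq\rho$. Applying this twice shows that a union of two tight subsets is tight. So $\rho^*$ exists.

A subset of maximal excess is tight. If $\rho\neq\emptyset$ and $\operatorname{ex}(\rho)\ge0$, then some nonempty subset has maximal excess, and $\rho^*\ne\emptyset$. Finally, the excess lies in $\frac12\mathbb Z$. ∎

**Lemma 3.4.** If $\pi$ is tight, then the width of $\mathbf D/\pi$ is at most the width of $\mathbf D$.

*Proof.* We check the hypothesis of Lemma 2.3. Fix $S$, and say that an edge or link *crosses* if exactly one of its ends is in $S$. Let $\sigma\subseteq\pi$ consist of the pairs that $S$ separates, so that $3|\sigma|$ links cross. Let

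- $x$ be the number of loops with exactly one crossing link,
- $y$ be the number of loops with at least two crossing links,
- $z$ be the number of strands with at least one crossing link.

Then $x+2y+z\le3|\sigma|$. Removing $\sigma$ from $\pi$ destroys exactly $x+y$ loops, so tightness gives $x+y\ge\frac32|\sigma|$. Hence $z\le x$.

A loop crosses an even number of times. So each of the $x$ loops contains a crossing edge of $\mathbf D$, and at most $\delta_{\mathbf D}(S)-x$ crossing edges lie on strands. A crossing edge of $\mathbf D/\pi$ is a strand that contains a crossing edge of $\mathbf D$ or a crossing link. There are at most $\delta_{\mathbf D}(S)-x+z\le\delta_{\mathbf D}(S)$ such strands. ∎

Define integers $\mu(\pi)$ for tight $\pi$ recursively. Put $\mu(\emptyset)=1$, and for tight $\pi\ne\emptyset$ require that $\mu$ sums to 0 over the tight subsets of $\pi$. Let
$$\widetilde{\mathbf D}=\sum_{\pi\text{ tight}}\mu(\pi)\,n^{\operatorname{ex}(\pi)}\,\mathbf D/\pi .$$

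**Theorem 3.5.** We have
$$\widetilde{\mathbf D}=\widehat{\mathbf D}+\sum_{\rho\ne\emptyset,\ \rho^*=\emptyset}n^{\operatorname{ex}(\rho)}\,\widehat{\mathbf D/\rho}, \tag{3.3}$$
and all exponents in this sum are at most $-\frac12$. As $\mathbf D$ runs over the diagrams of one type with width at most $w$ and at most $d$ vertices, the $\widetilde{\mathbf D}$ form a basis of the space of formal linear combinations of these diagrams.

*Proof.* Expand each $\mathbf D/\pi$ by (3.2). Contracting $\pi$ and then $\rho\setminus\pi$ is the same as contracting $\rho$, and the excesses add. So the coefficient of the term indexed by $\rho$ is $n^{\operatorname{ex}(\rho)}$ times the sum of $\mu$ over the tight subsets of $\rho$. These are the tight subsets of $\rho^*$, so that sum is 1 if $\rho^*=\emptyset$ and 0 otherwise. Lemma 3.3 bounds the exponents.

By Lemma 3.4, $\widetilde{\mathbf D}-\mathbf D$ is a combination of diagrams with fewer vertices and no larger width. So the change of basis is unitriangular. ∎

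### 3.3. Products of matrix diagrams

Call a combination of Wick ordered diagrams *small* if its coefficients are $O(n^{-1/2})$.

**Lemma 3.6.** Let $\mathbf F,\mathbf F'$ be matrix diagrams of the same color.

1. $\widehat{\mathbf F}\,\widehat{\mathbf F'}$ is a combination of Wick ordered matrix diagrams with bounded coefficients.
2. If both are connected, then up to a small term $\widehat{\mathbf F}\,\widehat{\mathbf F'}=\sum\widehat{\mathbf F_1\mathbf F_2}$. The sum is over all factorizations $\mathbf F=\mathbf F_1\mathbf P$, $\mathbf F'=\mathbf P^T\mathbf F_2$, including $\mathbf P=\mathbf I$.
3. If $\mathbf F$ is connected and $\mathbf C$ is closed, then $\widehat{\mathbf F}\,\widehat{\mathbf C}-\widehat{\mathbf F\sqcup\mathbf C}$ is small.

*Proof.* Let $\pi$ match a nonempty set $U_1$ in the first factor with a set $U_2$ in the second. If $U_1$ meets the component of the root, then some edge leaves $U_1\cup U_2$, so $p\ge1$ in (3.1). In (3) we have $L_1=0$, and the claim follows.

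In (1), only the middle edge can be a loop with one link. If it is, then $p\ge1$. So $\operatorname{ex}(\pi)\le0$ in all cases.

In (2), we always have $p\ge1$. So the excess is 0 exactly when $L_1=p=1$ and all other loops have two links. In that case $\delta(U_1\cup U_2)=2$, and hence $\delta(U_1)=\delta(U_2)=2$. Thus $U_1$ is a right factor $\mathbf P$ of $\mathbf F$ and $U_2$ is a left factor of $\mathbf F'$. The loops with two links say that $\pi$ identifies $U_2$ with $\mathbf P^T$. Conversely, every such factorization gives exactly one matching of excess 0. ∎

By Lemmas 3.1 and 3.6(1), every matrix diagram satisfies
$$\mathbb E\|\widehat{\mathbf F}(\mathcal T)\|_\sigma^4\le\mathbb E\|\widehat{\mathbf F}(\mathcal T)\widehat{\mathbf F}(\mathcal T)^T\|^2=O(n). \tag{3.4}$$

## 4. The best amplification map

We measure the quality of a map by its *gain*
$$\Gamma(\Phi)=n^{3/4}\,\frac{\mathbb E[\Phi(\mathcal T)\cdot\mathcal X]}{(\mathbb E\|\Phi(\mathcal T)\|^2)^{1/2}} .$$
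The gain of the identity tends to $\beta$.

**Theorem 4.1.** Fix $w\ge4$ and $d\ge1$. The supremum of $\Gamma(\Phi)^2$ over the nonzero amplification maps of width at most $w$ and degree at most $d$ tends to
$$\sum_{1\le j\le(d+1)/2}m_j\,\beta^{4j-2}.$$
The limit is attained by $\sum\beta^{|\mathbf D|}\widetilde{\mathbf D}$, where the sum is over the connected tensor diagrams within these bounds.

*Proof.* For each tensor diagram within the bounds, put
$$\mathbf D^\circ=\sum_S(-1)^{\kappa(S)}\beta^{|S|}\,\widetilde{\mathbf D-S}.$$
Here $S$ runs over the unions of closed components, and $\kappa(S)$ is the number of components in $S$. By Theorem 3.5, the $\mathbf D^\circ$ are again a basis.

By (3.3), Lemma 3.1(2) and inclusion–exclusion, $\mathbf D^\circ(\mathcal T)$ differs from $\widehat{\mathbf D}(\mathcal E)$ by $o(n^{3/4})$ in $L^2$. So by Lemma 3.1(1), the Gram matrix of the $n^{-3/4}\mathbf D^\circ(\mathcal T)$ tends to the diagonal matrix with entries $|\operatorname{Aut}\mathbf D|$.

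By Lemma 3.1(3), $\mathbb E\langle\mathbf D^\circ\rangle$ tends to $\beta^{|\mathbf D|}\sum_S(-1)^{\kappa(S)}$. This is $\beta^{|\mathbf D|}$ if $\mathbf D$ is connected and 0 otherwise. The Cauchy–Schwarz inequality now gives the supremum and a maximizer. ∎

**Example 4.2.** We have $\widetilde{\mathbf A}=\mathbf A-3\sqrt n\,\mathcal T$ and $\widetilde{\boldsymbol\Delta}=\boldsymbol\Delta$. So an asymptotically best map of degree 3 is
$$\mathcal T+\beta^2\big(\mathbf A+\boldsymbol\Delta-3\sqrt n\,\mathcal T\big),$$
and its squared gain tends to $\beta^2+4\beta^6$.

In contrast, $\frac54\Phi_\#=3\sqrt n\,\mathcal T+\widetilde{\mathbf A}+2\widetilde{\boldsymbol\Delta}$ is dominated by a multiple of $\mathcal T$. So is $\Phi_{\sigma,4}$, through the term $\|\mathcal T\|^2\mathcal T$. The gains of both maps tend to $\beta$, which is the gain of doing nothing. This is a statement about large $n$; the rank 1 experiments in [1] have $n=30$.

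## 5. Amplification and Quick Rank 1

### 5.1. Above the threshold

For $j\ge1$, let $\mathbf M$ be the sum of the $m_j$ connected green matrix diagrams of width at most $w$ with $2j$ vertices. Define
$$\mathbf K=\mathcal T_{(1)}(\mathbf M\otimes I)\mathcal T_{(1)}^T,\qquad \Psi_j(\mathcal T)_{(1)}=\widetilde{\mathbf K}(\mathcal T)\,\mathcal T_{(1)} .$$
By Theorem 3.5, $\Psi_j$ is an amplification map of width at most $w$ and degree $2j+3$. It does not depend on $\beta$.

**Theorem 5.1.** Let $w\ge4$, $\beta>\beta_w$ and $\varepsilon>0$. There is a $j$ such that, for all large $n$, Quick Rank 1 applied to $\Psi_j(\mathcal T)$ has fit at least $1-\varepsilon$ with probability at least $1-\varepsilon$.

*Proof.* We first show that
$$\limsup_n\ \mathbb E\big\|\widetilde{\mathbf K}(\mathcal T)-m_j\beta^{2j+2}aa^T\big\|_\sigma\le6e(j+1)\sqrt{m_j}. \tag{5.1}$$
By (3.3) and (3.4), we may replace $\widetilde{\mathbf K}$ by $\widehat{\mathbf K}$.

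We decouple the two outer vertices. Choose $\alpha_i>0$ with $\alpha_0^2=j/(j+1)$ and $\alpha_1^2=\alpha_2^2=1/(2j+2)$. Write $\mathcal E=\sum\alpha_i\mathcal E_i$, where $\mathcal E_0,\mathcal E_1,\mathcal E_2$ are independent and distributed as $\mathcal E$. Put $\mathcal T_i=\alpha_i\beta\mathcal X+\mathcal E_i$.

The tensors $\mathcal T_i-\alpha_i\mathcal T$ are jointly independent of $\mathcal T$. A Gaussian integration therefore gives
$$\mathbb E\Big[\prod_i e^{\mathcal Y_i\cdot\mathcal T_i-\frac12n^{-3/2}\|\mathcal Y_i\|^2}\,\Big|\,\mathcal T\Big]=e^{\mathcal Y\cdot\mathcal T-\frac12n^{-3/2}\|\mathcal Y\|^2},\qquad\mathcal Y=\sum\alpha_i\mathcal Y_i .$$
Let $N=\widehat{\mathbf M}(\mathcal T_0)$. Comparing coefficients, we get
$$\mathbb E\big[(\mathcal T_1)_{(1)}(N\otimes I)(\mathcal T_2)_{(1)}^T\,\big|\,\mathcal T\big]=\alpha_0^{2j}\alpha_1\alpha_2\,\widehat{\mathbf K}(\mathcal T). \tag{5.2}$$

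Expand $\mathcal T_1$ and $\mathcal T_2$ into signal and noise.

- The signal term is $\alpha_1\alpha_2\beta^2(b^TNb)\,aa^T$. By Lemma 3.1(3), $b^TNb$ tends to $m_j(\alpha_0\beta)^{2j}$ in $L^2$.
- The mixed terms have second moments $O(n^{-1/2}\,\mathbb E\|N^Tb\|^2)$ and $O(n^{-1/2}\,\mathbb E\|Nb\|^2)$. These tend to 0 by Lemmas 3.6(1) and 3.1(3).
- For the noise term, use $\mathbb E\|GQ\|_\sigma\le\|Q\|+\sqrt n\|Q\|_\sigma$, valid for a fixed matrix $Q$ and a standard Gaussian matrix $G$ with $n$ rows [15, Proposition 10.1]. Given $N$, two applications bound the expected spectral norm by
$$n^{-3/2}\big(2\sqrt n\,\|N\otimes I\|+n\|N\|_\sigma\big)\le3n^{-1/2}\|N\|.$$
By Lemma 3.1, $\mathbb E\|N\|^2=(m_j+o(1))n$.

Now apply Jensen's inequality to (5.2). Since $\alpha_0^{2j}\alpha_1\alpha_2\ge1/(2e(j+1))$, we obtain (5.1).

By (2.1), $\beta^{2j}\sqrt{m_j}$ grows exponentially in $j$. Let $\tau>0$ be small and choose $j$ large. For large $n$, Markov's inequality shows that with probability at least $1-\varepsilon/2$ the matrix $\widetilde{\mathbf K}(\mathcal T)$ is a positive multiple of $aa^T+Z$ with $\|Z\|_\sigma\le\tau$.

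The matrix $\mathcal T_{(1)}\mathcal T_{(1)}^T-\sqrt n\,I$ is a Wick ordered diagram. So by (3.4), $n^{-1/2}\mathcal T_{(1)}\mathcal T_{(1)}^T-I$ tends to 0 in spectral norm, in probability. The top left singular vector of $\Psi_j(\mathcal T)_{(1)}$ is therefore $a'=\pm a+O(\tau)+o(1)$.

The right singular vector is proportional to $\mathcal T_{(1)}^Tu$, where $u=(aa^T+Z^T)a'=\pm a+O(\tau)+o(1)$. After reshaping, this is $\beta(u\cdot a)bc^T$ plus a matrix of spectral norm at most $\|u\|\|\mathcal E\|_\sigma$. We have $\|\mathcal E\|_\sigma=O(n^{-1/4})$ with probability tending to 1 [16]. Hence $b'=\pm b+o(1)$ and $c'=\pm c+o(1)$. Taking $\tau$ small enough completes the proof. ∎

The procedure takes $O(n^w)$ operations and two singular value decompositions of $n\times n$ matrices. The constant depends on $j$.

### 5.2. Below the threshold

Theorem 4.1 does not by itself show that Quick Rank 1 fails, because a singular vector is not a polynomial of bounded degree. We use two published results.

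- A nonconstant self-adjoint polynomial in free semicircular operators has a spectral distribution without atoms (Shlyakhtenko and Skoufranis [17]).
- A nonzero real polynomial $f$ of degree at most $k$ in independent Gaussian variables satisfies $\mathbb P(|f|\le t\,(\mathbb Ef^2)^{1/2})\le Ckt^{1/k}$, where $C$ is absolute (Carbery and Wright [18]).

**Theorem 5.2.** Fix $w\ge4$, $0<\beta\le\beta_w$ and $d$. For each $n$, let $\Phi_n$ be a nonzero amplification map of width at most $w$ and degree at most $d$. Then the maximum of $|u\cdot a|$ over all unit left singular vectors $u$ of $\Phi_n(\mathcal T)_{(1)}$ tends to 0 in probability. In particular, so does the fit of Quick Rank 1.

*Proof.* **Step 1: normalization.** The matrix $\Phi_n(\mathcal T)_{(1)}\Phi_n(\mathcal T)_{(1)}^T$ is a formal combination of matrix diagrams of width at most $w$ with at most $2d$ vertices. Expand it in the basis $\widetilde{\mathbf F\sqcup\mathbf C}$ of Theorem 3.5, with $\mathbf F$ connected and $\mathbf C$ closed.

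The terms with $\mathbf F=\mathbf I$ are scalar matrices, and deleting them does not change the eigenvectors. Some other coefficient is nonzero. Indeed, the deleted terms involve only diagrams that contain $\mathbf I$, while the original combination is nonzero and involves no such diagram. Rescale the remaining coefficients $\lambda_{\mathbf F,\mathbf C}$ to a unit vector and call the resulting matrix $W$.

Call a random matrix *negligible* if it is a sum of boundedly many terms $\xi\,n^{-1/2}\widehat{\mathbf F}(\mathcal T)$, where $\mathbf F$ has bounded size and the scalar $\xi$ is bounded in probability. By (3.3) and Lemma 3.6(3),
$$W=\sum_{\mathbf F\ne\mathbf I}\gamma_{\mathbf F}\,\widehat{\mathbf F}(\mathcal T)+\text{negligible},\qquad\gamma_{\mathbf F}=\sum_{\mathbf C}\lambda_{\mathbf F,\mathbf C}\,\widehat{\mathbf C}(\mathcal T).$$
By symmetry, $\gamma_{\mathbf F^T}=\gamma_{\mathbf F}$.

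By Lemma 3.1(1) and (2), the Gram matrix of the $\widehat{\mathbf C}(\mathcal T)$ has a positive definite limit. So $\mathbb E\|\gamma\|^2$ is bounded above and away from 0. Apply the Carbery–Wright inequality to the coordinate with the largest second moment. We find that, for large $n$ and with probability as close to 1 as we like, $\gamma$ lies in a fixed compact set that avoids 0.

**Step 2: a limiting operator.** Let $\mathscr B$ be the finite set of blocks of width at most $w$ with at most $2d$ vertices. Let $H$ be the complex Hilbert space whose orthonormal basis consists of all products of blocks in $\mathscr B$, including $\mathbf I$. Write $\ell_{\mathbf B}$ for left multiplication by $\mathbf B$. For $\mathbf F=\mathbf B_1\cdots\mathbf B_r$, define
$$\omega_{\mathbf F}=\sum_{i=0}^r\ell_{\mathbf B_1}\cdots\ell_{\mathbf B_i}\,\ell^*_{\mathbf B_{i+1}^T}\cdots\ell^*_{\mathbf B_r^T}.$$
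Then $\omega_{\mathbf F}\mathbf F'$ is the sum $\sum\mathbf F_1\mathbf F_2$ of Lemma 3.6(2), and $\omega_{\mathbf F}^*=\omega_{\mathbf F^T}$.

The product $\omega_{\mathbf B}\omega_{\mathbf F}$ equals $\omega_{\mathbf B\mathbf F}$, plus $\omega_{\mathbf F'}$ if $\mathbf F=\mathbf B^T\mathbf F'$. So every $\omega_{\mathbf F}$ is a polynomial in the $\omega_{\mathbf B}=\ell_{\mathbf B}+\ell^*_{\mathbf B^T}$.

Take the operator $\omega_{\mathbf B}$ for each block with $\mathbf B=\mathbf B^T$. For each other pair $\{\mathbf B,\mathbf B^T\}$, take $(\omega_{\mathbf B}+\omega_{\mathbf B^T})/\sqrt2$ and $i(\omega_{\mathbf B}-\omega_{\mathbf B^T})/\sqrt2$. These operators have the form $\ell_v+\ell_v^*$ for orthonormal vectors $v$. They are therefore free semicircular operators in the state given by $\mathbf I$ [19].

For real symmetric $\gamma\ne0$, the operator $\omega_\gamma=\sum\gamma_{\mathbf F}\omega_{\mathbf F}$ is self-adjoint. It is not constant, because $\omega_\gamma\mathbf I=\sum\gamma_{\mathbf F}\mathbf F$. By [17], its spectral projections $E_\gamma$ satisfy $E_\gamma(\{t\})\mathbf I=0$ for all $t$.

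**Step 3: the signal is a vector in $H$.** Let $s(z)=\sum z^{|\mathbf B|/2}$, summed over all blocks of width at most $w$. Unique factorization gives $g_w=1/(1-s)$. So $s(z)<1$ for $z<\beta_w^4$, and $s(\beta_w^4)\le1$ by monotone convergence.

There are infinitely many such blocks, for instance the terms of $\mathbf K$ for all $j$. Hence $\sum_{\mathbf B\in\mathscr B}\beta^{2|\mathbf B|}<1$, and
$$\eta=\sum_{\mathbf F}\beta^{|\mathbf F|}\,\mathbf F$$
has finite norm in $H$. The measure $\nu_\gamma(J)=\langle E_\gamma(J)\mathbf I,\eta\rangle$ has compact support. By Step 2 it has no atoms.

**Step 4: moments.** By Lemma 3.6(1), negligible matrices remain negligible when they are multiplied by Wick ordered diagrams. By Lemma 3.1(3), $a^TNa$ tends to 0 in probability for negligible $N$. So Lemmas 3.6(2) and 3.1(3) give, for every fixed $k$,
$$a^TW^ka-\langle\omega_\gamma^k\mathbf I,\eta\rangle\longrightarrow0\quad\text{in probability.} \tag{5.3}$$
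The first term is the $k$-th moment of the spectral measure $\nu_n$ of $W$ at $a$. The second is the $k$-th moment of $\nu_\gamma$.

Fix $\varepsilon>0$ and a compact set of vectors $\gamma$ that avoids 0. We claim that there is an $r$ with the following property: if the first $r$ moments of a probability measure are within $1/r$ of those of $\nu_\gamma$ for some $\gamma$ in this set, then all its atoms have mass less than $\varepsilon$.

Otherwise a subsequence of counterexamples would converge weakly, with the vectors $\gamma$ converging too. The limit would have an atom and the moments of some $\nu_\gamma$. These moments grow at most exponentially, so the limit would have compact support and would equal $\nu_\gamma$. This contradicts Step 3.

By (5.3) and Step 1, the largest atom of $\nu_n$ tends to 0 in probability. For every unit eigenvector $u$ of $W$, the number $(u\cdot a)^2$ is at most the mass of an atom of $\nu_n$. ∎

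## 6. Counting diagrams of bounded width

### 6.1. Reduced diagrams

A *piece* of a connected tensor diagram is a set $S$ of vertices with $\delta(S)=2$. A connected tensor diagram without pieces is *reduced*. Let $h_w(y)=\sum y^{(|\mathbf D|+1)/2}$, summed over the reduced diagrams of width at most $w$. The next lemma is the classical decomposition along cuts of size 2, with the width taken into account.

**Lemma 6.1.** We have $g_w(z)=1+h_w(z\,g_w(z)^3)$.

*Proof.* Nonempty sets of vertices have $\delta\ge2$. Since $\delta(S\cup S')+\delta(S\cap S')\le\delta(S)+\delta(S')$, the union of two intersecting pieces is a piece. So is the union of two disjoint adjacent pieces. Hence the maximal pieces are disjoint and not adjacent.

Replace each maximal piece by a single edge. The result is reduced, because a piece in it would lift to a piece that is contained in no maximal piece.

Conversely, insert a connected matrix diagram of the right color, possibly $\mathbf I$, into every edge of a reduced diagram, including the legs. The reduced diagram is routed in the result, so no piece contains one of its vertices. The maximal pieces are therefore exactly the nontrivial insertions. This gives a bijection.

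Each insertion is also routed in the result. To see this, follow a two-colored cycle from one of its two outer edges to the other. So if the result has width at most $w$, then so do the reduced diagram and all insertions. For the converse, evaluate the insertions, multiply each into an adjacent vertex, and then contract the reduced diagram.

A reduced diagram with $2j-1$ vertices has $3j$ edges, and the formula follows. ∎

### 6.2. Widths 4 and 5

**Lemma 6.2.** We have $h_4(y)=y$ and $h_5(x^2)=xA(x)$, where $A=x+A^3$.

*Proof.* Consider a reduced diagram with at least three vertices. No two vertices are joined by more than one edge, so merging two vertices costs at least 5. This gives $h_4$.

Suppose that the vertices contain no triangle. Then sets of $1,2,3,4$ vertices have $\delta$ at least $3,4,5,4$. In a contraction tree, a lowest node with at least three vertices below it merges sets of sizes $(1,2)$ or $(2,2)$. Its cost is at least 6.

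So a reduced diagram of width at most 5 is a single vertex or contains a triangle. Shrinking the triangle to a vertex gives a reduced diagram that is routed in the original one.

Conversely, substituting the triangle $\boldsymbol\Delta$ for a vertex keeps the width at most 5. It also creates no piece. Indeed, a piece cannot split a triangle, since moving one vertex across would lower $\delta$ below 2.

Thus the reduced diagrams of width at most 5 are the single vertex and the diagrams $\boldsymbol\Delta(\mathbf D_1,\mathbf D_2,\mathbf D_3)$, where the $\mathbf D_i$ are again of this kind. It remains to show that the $\mathbf D_i$ are determined by the diagram.

Suppose that two sets of vertices with $\delta=3$ intersect and that neither contains the other. Use the inequality in Lemma 6.1 together with $\delta(S\setminus S')+\delta(S'\setminus S)\le\delta(S)+\delta(S')$. Since nonempty sets have $\delta\ge3$, we get $\delta(S\cap S')=\delta(S\setminus S')=3$. Then $|S|$ is even, which contradicts $\delta(S)=3$.

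So such sets are nested or disjoint. A union of two of the $\mathbf D_i$ has $\delta=4$. Hence the $\mathbf D_i$ are the maximal proper sets with $\delta=3$, and the colors of the legs tell them apart. ∎

**Theorem 6.3.** We have $\beta_4^4=4/27$ and
$$\beta_5^4=\frac{u_0(1-u_0)^2}{(1+u_0-u_0^2)^3}=0.0839\ldots,$$
where $u_0=0.2551\ldots$ is the real root of $3u^3-5u^2+5u-1$.

*Proof.* The equation $g_4=1+zg_4^3$ defines the series of ternary trees, whose radius of convergence is $4/27$. This is the known count of melonic graphs [20].

For $w=5$, put $u=A^2$. Then $x^2=u(1-u)^2$ and $xA=u-u^2$. Lemma 6.1 becomes
$$g_5=1+u-u^2,\qquad z=\phi(u):=\frac{u(1-u)^2}{(1+u-u^2)^3}.$$
On $(0,1)$, the derivative $\phi'$ has the sign of $1-5u+5u^2-3u^3$. This polynomial is strictly decreasing. So $g_5$ continues analytically along $[0,\phi(u_0))$. Its derivative tends to infinity at $\phi(u_0)$, because $1-2u_0>0$. By Pringsheim's theorem the radius of convergence is $\phi(u_0)$. ∎

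**Corollary 6.4.** The maps of width at most 5 are exactly the maps obtained from the identity by taking linear combinations and by applying the five cubic diagrams, as trilinear operations, to maps already obtained. In particular, for $\beta\le\beta_5$, no fixed number of iterations of $\Phi_\#$ and $\Phi_{\sigma,4}$ makes Quick Rank 1 succeed.

*Proof.* These operations preserve width at most 5. For the converse we use induction on the number of vertices of a diagram. A closed component has the form $\mathbf D'\cdot\mathcal T$ and comes from the fifth cubic diagram. An insertion next to a vertex has the form $(\mathbf D')^+$, in its own color, and comes from substituting $\mathbf A_R$, $\mathbf A_G$ or $\mathbf A_B$ for that vertex. Reduced diagrams come from $\boldsymbol\Delta$ by the proof of Lemma 6.2. The last statement follows from Theorem 5.2. ∎

### 6.3. Large width

**Theorem 6.5.** There is an absolute constant $C$ such that for all $w\ge4$,
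$$\frac{2(w-3)}{e}\le\beta_w^{-4}\le Cw .$$

*Proof.* For the lower bound, let $j=w-3$. Take a red and green cycle on $2j$ points, make one point the root, and add any blue perfect matching. This gives $(2j-1)!!$ different connected tensor diagrams. Merge the vertices in their order along the cycle. Each step involves at most three edges of the cycle and $j$ blue edges, so the width is at most $w$. Now use (2.1) and $(2j-1)!!\ge(2j/e)^j$.

For the upper bound, take a connected tensor diagram with $N\ge w$ vertices. Hang a contraction tree with costs at most $w$ from the root. The set of vertices below any node then has $\delta\le w$.

Working upward, mark a node when at least $w$ of the vertices below it are not yet below a marked node. This marks at most $N/w$ nodes. Also mark their lowest common ancestors and the top node, which brings the total to $r\le2N/w$.

Assign each vertex to the lowest marked node above it. The resulting groups have sizes $s_i<2w$. In the tree formed by the marked nodes, each node has at most two children.

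We encode the diagram by this plane tree, the sizes $s_i$, and a list of edges. For each $r$ there are at most $4^r2^{N+r}$ choices for the tree and the sizes. Number the vertices within each group, and process the marked nodes upward.

At each marked node, at most $6w+2w=8w$ edge ends are available: those of its own group and those left unmatched by its children. Record which of them are joined to each other at this node, and how. The subsets can be chosen in at most $2^{8wr}\le2^{16N}$ ways in total. There are fewer than $3N/2$ edges between vertices, so the pairings can be chosen in at most $(8w)^{3N/2}$ ways.

The diagram has no nontrivial automorphism, so different numberings give different codes. By convexity, the number of numberings is
$$\prod s_i!\ge\Big(\frac N{er}\Big)^N\ge\Big(\frac w{2e}\Big)^N .$$
Dividing, we find at most $C_0^Nw^{N/2}$ diagrams, with $C_0$ absolute. Take $N=2j-1$ and apply (2.1). ∎

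## 7. Conclusion

For a rank 1 signal in Gaussian noise, the power of amplification at width $w$ is governed by the number of colored Brauer diagrams of that width. The same series $g_w$ gives the best gain and the exact threshold for Quick Rank 1.

The negative result has limits. The degree is fixed before $n$ tends to infinity, and cost means the cost of pairwise contraction. It does not cover alternating least squares after Quick Rank 1, or a number of amplification steps that grows with $n$. We have not run numerical experiments, and the degree needed in Theorem 5.1 may be large near the threshold.

It would be interesting to determine $\beta_6$, to decide whether $w^{1/4}\beta_w$ converges, and to treat tensors of higher order or unequal dimensions.
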